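# NEAR-GLOBAL OPTIMALITY OF ALTERNATING LEAST SQUARES: RESTARTS INDEPENDENT OF ORDER AND DIMENSION FOR STRUCTURED RANK-ONE APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theory for alternating methods usually leaves open how good the limit is. This paper bounds the global error when a real or complex tensor is approximated by a scalar multiple of a rank-one tensor whose unit factors lie in arbitrary closed sets, assuming that the subproblems are solved exactly. From a suitable random start, one ordinary sweep comes within a factor $1+\varepsilon$ of the global minimum with a probability bounded below in terms of $\varepsilon$ alone. The bound does not involve the dimensions, the constraints, or the order of the tensor. If the optimal relative error $\rho$ satisfies $\rho^2\le 3/4$, then $\exp(O(1+\rho^2/\varepsilon^2))$ restarts suffice. For large $\rho/\varepsilon$, this exponent is optimal up to a constant factor among all methods that use the subproblem solvers as black boxes. Applications include an approximation scheme for the best rank-one approximation of a tensor train, with arithmetic cost linear in the order, and one for the nearest Kronecker product of any number of orthogonal matrices.

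**Key words.** alternating least squares, global optimization, best rank-one approximation, structured Kronecker approximation, random initialization, oracle complexity

**AMS subject classifications.** 15A69, 65F99, 68W20, 90C26

## 1. Introduction.

A large family of approximation problems takes the form

$$
\min\big\{\|T-\lambda\, x_1\circ\cdots\circ x_k\|_F:\ \lambda\in\mathbb F,\ x_\ell\in\Omega_\ell\big\}, \tag{1.1}
$$

where $\mathbb F$ is $\mathbb R$ or $\mathbb C$, $T\in\mathbb F^{I_1\times\cdots\times I_k}$ is nonzero, and each $\Omega_\ell$ is a nonempty closed set of unit vectors in $\mathbb F^{I_\ell}$. Take inner products to be linear in the second argument, and write $T(x)=T(x_1,\ldots,x_k):=\langle T,x_1\circ\cdots\circ x_k\rangle$. Eliminating $\lambda$ leaves the error

$$
d(x):=\big(\|T\|_F^2-|T(x)|^2\big)^{1/2}.
$$

Let $d_*$ denote its minimum over the feasible set, and put $\rho:=d_*/\|T\|_F$. One sweep of the alternating least squares (ALS) method, started from nonzero vectors $y_1,\ldots,y_k$ that need not be feasible, is

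$$
x_\ell\in\operatorname*{arg\,max}_{\xi\in\Omega_\ell}\ |T(x_1,\ldots,x_{\ell-1},\xi,y_{\ell+1},\ldots,y_k)|,\qquad \ell=1,\ldots,k. \tag{1.2}
$$

When every $\Omega_\ell$ is the whole sphere, we call the problem *unconstrained*, and (1.2) is the higher-order power method [8]. When the vectors represent structured matrices, (1.1) is a version, with $k$ factors and a fitted amplitude, of the structured Kronecker approximation problem of Guan, Jiang, Dong, and Chu [11].

Those authors treat the updates as black boxes and give criteria for the iterates to converge to a local solution. Convergence to stationary points has also been established for the power method [14, 22, 25] and, under further hypotheses, for related iterations with orthonormal factors [16, 17, 26]. Such results do not compare the limit with $d_*$. The usual remedy is to restart several times and keep the best answer. We ask how the starts should be drawn and how many are needed.

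The unconstrained problem is NP-hard already for $k=3$ [13]. Truncated higher-order singular value decompositions give an error of at most $\sqrt k\,d_*$ [7, 24]. For fixed order, there are approximation schemes with additive [9] and relative [21] error. For matrices with a constrained column space, there are schemes that guess coefficients and then solve a regression problem [4]. Less is known when the order grows. The product test of Harrow and Montanaro [12] determines the unconstrained $d_*$ within an absolute constant factor, but supplies no approximant. The closest result known to us is that of Bakshi et al. [1], who find a product state of $k$ qubits with fidelity within an additive $\varepsilon$ of the best in time $k^{\mathrm{poly}(1/\varepsilon)}$. Their input consists of copies of a quantum state, a weaker form of access that we do not address.

Our main result is that a single sweep (1.2) from a suitable random start gives $d(x)\le(1+\varepsilon)d_*$ with probability at least

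$$
\tfrac15\max\{1-\rho^2,\ \varepsilon/2\}^{2m},\qquad 0<\varepsilon\le1,
$$

where $m=O(\varepsilon^{-2})$ in general and $m=O(\varepsilon^{-1})$ in the unconstrained case. The start is computed without knowledge of the constraints. No genericity, convexity, or uniqueness of the updates is assumed. To our knowledge, no bound on the number of restarts independent of both order and dimension was previously available, even for the power method.

The start is a randomized form of sequential truncation [24], and it resembles sequential sampling from tensor networks [10]. The use of high powers of a polynomial to bring out its large values is familiar from [2, 3], and the independence of the order was suggested by [12]. What we add is a stability estimate for a whole sweep whose constant does not grow with $k$, together with a change of measure that makes this estimate applicable.

Section 2 develops the theory, including a lower bound. Section 3 applies it to the power method and to greedy deflation. Section 4 treats structured Kronecker approximations.

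## 2. Basic theory.

We first compare a sweep with an arbitrary feasible point, and then introduce randomness. Abbreviations such as $x_{<\ell}$ and $y_{>\ell}$ denote the corresponding lists of vectors. The norm of a multilinear form is the Frobenius norm of its coefficients, so it bounds the values of the form at unit vectors.

Fix a feasible $u=(u_1,\ldots,u_k)$, and let $P_i^\perp:=I-u_iu_i^*$. For a form $F$ in the first $\ell$ variables, define $\Pi_0F:=F(u_1,\ldots,u_\ell)$ and

$$
(\Pi_iF)(\xi_1,\ldots,\xi_i):=F(\xi_{<i},P_i^\perp\xi_i,u_{i+1},\ldots,u_\ell),\qquad 1\le i\le\ell .
$$

Applying the Pythagorean theorem to the variables from last to first gives

$$
\|F\|^2=\sum_{i=0}^{\ell}\|\Pi_iF\|^2. \tag{2.1}
$$

In particular, $\sum_{i=1}^k\|\Pi_iT\|^2=d(u)^2$. Given a start $w=(w_1,\ldots,w_k)$, introduce the forms

$$
N_\ell(\xi_{\le\ell}):=T(\xi_{\le\ell},w_{>\ell})-T(\xi_{\le\ell},u_{>\ell}),\qquad 0\le\ell\le k,
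$$

and measure the discrepancy between $w$ and $u$ by

$$
M_i:=\max_{i\le\ell\le k}\|\Pi_iN_\ell\|,\qquad M:=\Big(\sum_{i=0}^kM_i^2\Big)^{1/2}. \tag{2.2}
$$

The number $M$ depends on $T$, $u$, and $w$, but not on the choices made during the sweep.

**LEMMA 2.1.** *Every outcome $x$ of the sweep (1.2) started from $w$ satisfies*

$$
d(x)\le d(u)+4M. \tag{2.3}
$$

*In the unconstrained case, it also satisfies*

$$
d(x)^2\le d(u)^2+9M^2. \tag{2.4}
$$

*Proof.* Consider the linear functionals

$$
\varphi_\ell(\xi):=T(x_{<\ell},\xi,u_{>\ell}),\qquad e_\ell(\xi):=N_\ell(x_{<\ell},\xi),\qquad f_\ell:=\varphi_\ell+e_\ell .
$$

The sweep maximizes $|f_\ell|$ over $\Omega_\ell$, so $|f_\ell(x_\ell)|\ge|f_\ell(u_\ell)|$. These inequalities and the value $d(x)$ are unchanged if the $x_\ell$ are multiplied by scalars of modulus one. We may therefore write

$$
x_\ell=c_\ell u_\ell+s_\ell v_\ell,\qquad c_\ell,s_\ell\ge0,\qquad c_\ell^2+s_\ell^2=1,
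$$

where $v_\ell$ is a unit vector orthogonal to $u_\ell$ if $s_\ell>0$, and $v_\ell=0$ otherwise. Put $x_\ell':=c_\ell v_\ell-s_\ell u_\ell$. Every linear functional $f$ obeys

$$
|f(x_\ell)|^2+|f(x'_\ell)|^2=|f(u_\ell)|^2+|f(v_\ell)|^2 .
$$

Taking $f=f_\ell$ shows that

$$
|f_\ell(x_\ell')|\le|f_\ell(v_\ell)|. \tag{2.5}
$$

Taking $f=\varphi_\ell$ and using $\varphi_\ell(x_\ell)=\varphi_{\ell+1}(u_{\ell+1})$, we obtain by telescoping

$$
d(x)^2-d(u)^2=\sum_{\ell=1}^k\big(|\varphi_\ell(x'_\ell)|^2-|\varphi_\ell(v_\ell)|^2\big). \tag{2.6}
$$

The definition of $\Pi_\ell$ gives

$$
|\varphi_\ell(v_\ell)|\le\|\Pi_\ell T\|,\qquad |e_\ell(v_\ell)|\le M_\ell. \tag{2.7}
$$

To bound $e_\ell(u_\ell)$, define $R_0:=M_0$ and $R_i:=c_iR_{i-1}+s_iM_i$. For $1\le i\le\ell$ we have

$$
N_\ell(x_{\le i},u_{i+1},\ldots,u_\ell)=c_iN_\ell(x_{<i},u_i,\ldots,u_\ell)+s_i(\Pi_iN_\ell)(x_{<i},v_i).
$$

By induction on $i$, starting from $|\Pi_0N_\ell|\le R_0$, the left side has modulus at most $R_i$. Hence $|e_\ell(u_\ell)|\le R_{\ell-1}$, and

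$$
|e_\ell(x'_\ell)|\le\eta_\ell:=M_\ell+s_\ell R_{\ell-1}. \tag{2.8}
$$

The recursion for $R_i$ is one coordinate of a plane rotation, so

$$
R_i^2+(s_iR_{i-1}-c_iM_i)^2=R_{i-1}^2+M_i^2 .
$$

Summing over $i$ yields $\sum_{i=1}^k(s_iR_{i-1}-c_iM_i)^2\le M^2$. By the triangle inequality in $\mathbb R^k$, the vector $(s_iR_{i-1})_i$ has length at most $2M$. Therefore $\sum_\ell\eta_\ell^2\le9M^2$.

Set $\zeta_\ell:=M_\ell+\eta_\ell$, so that $\sum_\ell\zeta_\ell^2\le16M^2$. From (2.5), (2.7), and (2.8),

$$
|\varphi_\ell(x'_\ell)|\le|f_\ell(v_\ell)|+\eta_\ell\le|\varphi_\ell(v_\ell)|+\zeta_\ell .
$$

Substitution in (2.6) and the Cauchy–Schwarz inequality give

$$
d(x)^2-d(u)^2\le\sum_{\ell=1}^k\big(2\|\Pi_\ell T\|\zeta_\ell+\zeta_\ell^2\big)\le 8\,d(u)M+16M^2,
$$

which is (2.3).

In the unconstrained case, $f_\ell$ vanishes on the orthogonal complement of its maximizer $x_\ell$. Thus $|\varphi_\ell(x'_\ell)|=|e_\ell(x'_\ell)|\le\eta_\ell$, and (2.4) follows from (2.6). □

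The next lemma shows that $M$ can be small even when $w$ is far from $u$. Every direction orthogonal to $u_\ell$, in every factor, may carry noise of a fixed variance.

**LEMMA 2.2.** *Let $w_\ell=u_\ell+z_\ell$, where the $z_\ell$ are independent, $\mathbb Ez_\ell=0$, and $\mathbb Ez_\ell z_\ell^*=\tau P_\ell^\perp$ with $0<\tau<1$. Then*

$$
\mathbb EM^2\le\frac{4\tau}{1-\tau}\,d(u)^2 . \tag{2.9}
$$

*Moreover, $T(w)=T(u)+L+H$, where $L:=\sum_jT(u_{<j},z_j,u_{>j})$ and $\mathbb E|H|^2\le\tau^2d(u)^2$.*

*Proof.* For $S\subset\{1,\ldots,k\}$, let $T_S$ be the form $T$ composed with $P_i^\perp$ in the variables $i\in S$ and with $u_iu_i^*$ in the others. These forms are mutually orthogonal, and $\sum_{S\ne\emptyset}\|T_S\|^2=d(u)^2$.

Expand $T(w)$ by multilinearity according to the set $S$ of positions occupied by the $z_i$. Distinct terms are uncorrelated, because the $z_i$ are independent and centered. For any linear map $B$ we have $\mathbb E\|Bz_i\|^2=\tau\|BP_i^\perp\|_F^2$. Hence the term indexed by $S$ has second moment $\tau^{|S|}\|T_S\|^2$. Since $H$ collects the terms with $|S|\ge2$, the assertion about $H$ follows.

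The same expansion, applied to the forms $D_j(\xi_{<j}):=T(\xi_{<j},z_j,w_{>j})$, gives

$$
\sum_{j=1}^k\mathbb E\|D_j\|^2=\sum_{S\neq\emptyset}\|T_S\|^2\sum_{j\in S}\tau^{|S\cap\{j,\ldots,k\}|}\le\frac{\tau}{1-\tau}\,d(u)^2. \tag{2.10}
$$

Replacing $w_{\ell+1},\ldots,w_k$ by $u_{\ell+1},\ldots,u_k$ one at a time, in this order, shows that

$$
\Pi_iN_\ell=\sum_{j>\ell}\Pi_iD_j,\qquad i\le\ell\le k .
$$

The conditional mean of $D_j$ given $z_{>j}$ is zero. For fixed $i$, these sums therefore form a martingale as $\ell$ decreases from $k$ to $i$. Doob's inequality bounds the expected maximum of its squared norm by four times its final second moment. Thus

$$
\mathbb EM_i^2\le4\sum_{j>i}\mathbb E\|\Pi_iD_j\|^2 .
$$

Sum over $i$, and use (2.1) and (2.10). □

We cannot add noise to an optimal $u$, since $u$ is unknown. Algorithm 1 provides a substitute. The standard Gaussian measure on $\mathbb F^n$ is normalized so that each coordinate $g$ has $\mathbb E|g|^2=1$. Its moments $\mu_m:=\mathbb E|g|^{2m}$ equal $(2m-1)!!$ over $\mathbb R$ and $m!$ over $\mathbb C$.

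---

**Algorithm 1** (Tempered start.)

**Require:** A nonzero tensor $T$ and an integer $m\ge2$.
**Ensure:** Starting vectors $y_1,\ldots,y_k$.

1. **for** $\ell=k,k-1,\ldots,1$ **do**
2. &emsp;Form the positive semidefinite matrix $G_\ell$ with $\xi^*G_\ell\xi=\|T(\cdot,\ldots,\cdot,\xi,y_{>\ell})\|^2$.
3. &emsp;Draw $y_\ell$ with density proportional to $(\xi^*G_\ell\xi)^m$ relative to the standard Gaussian measure.
4. **end for**

---

By induction, all the $G_\ell$ are nonzero almost surely. The choice $m=0$ would give the usual Gaussian start. As $m\to\infty$, the direction of $y_\ell$ concentrates on the dominant eigenspace of $G_\ell$, as in sequential truncation.

Let $\mathbb P$ denote the law of the output. For comparison, let $\mathbb P_u$ be the law under which the $y_\ell$ are independent, with densities $|u_\ell^*\xi|^{2m}/\mu_m$ relative to the Gaussian measure. Put

$$
w_\ell:=\frac{y_\ell}{u_\ell^*y_\ell},\qquad z_\ell:=w_\ell-u_\ell. \tag{2.11}
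$$

Rescaling the starting vectors does not change the sets of maximizers in (1.2). A sweep from $y$ is therefore also a sweep from $w$.

**LEMMA 2.3.** *Under $\mathbb P_u$, the $z_\ell$ are symmetrically distributed and satisfy the hypotheses of Lemma 2.2 with $\tau\le1/m$. If $\|T\|_F=1$, then every event $\mathcal A$ satisfies*

$$
\mathbb P(\mathcal A)\ge\mathbb E_u\big[\,|T(w)|^{2m}\,\mathbf 1_{\mathcal A}\big]. \tag{2.12}
$$

*Proof.* Under $\mathbb P_u$, the vector $P_\ell^\perp y_\ell$ is standard Gaussian on $u_\ell^\perp$ and is independent of $t_\ell:=u_\ell^*y_\ell$. Since $z_\ell=P_\ell^\perp y_\ell/t_\ell$, the first assertion holds with

$$
\tau=\mathbb E_u|t_\ell|^{-2}=\mu_{m-1}/\mu_m\le1/m .
$$

If $G$ is positive semidefinite and $g$ is standard Gaussian, then diagonalization and convexity of the $m$th power give $\mathbb E(g^*Gg)^m\le\mu_m(\operatorname{tr}G)^m$. The conditional density used at Line 3 is consequently at least

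$$
\frac1{\mu_m}\left(\frac{y_\ell^*G_\ell y_\ell}{\operatorname{tr}G_\ell}\right)^m .
$$

Now $\operatorname{tr}G_k=1$, $\operatorname{tr}G_{\ell-1}=y_\ell^*G_\ell y_\ell$, and $y_1^*G_1y_1=|T(y)|^2$. The product of these bounds telescopes. Thus the density of $\mathbb P$ is at least

$$
\frac{|T(y)|^{2m}}{\mu_m^k}=|T(w)|^{2m}\prod_{\ell=1}^k\frac{|t_\ell|^{2m}}{\mu_m}.
$$

The last product is the density of $\mathbb P_u$. □

The factor $\mu_m^k$ is exponential in the order, but it is the same for both measures and is absent from (2.12). We can now prove the main result.

**THEOREM 2.4.** *Consider any problem of the form (1.1), and let $0<\varepsilon\le1$. Assume that either*

1. *$m\ge1+512/\varepsilon^2$, or*
2. *the problem is unconstrained and $m\ge1+144/\varepsilon$.*

*Draw $y$ by Algorithm 1. With probability at least*

$$
\tfrac15\max\{1-\rho^2,\ \varepsilon/2\}^{2m}, \tag{2.13}
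$$

*every outcome $x$ of one sweep (1.2) from $y$ satisfies $d(x)\le(1+\varepsilon)d_*$.*

*Proof.* Let $u$ be a global minimizer. After multiplying $T$ by a scalar, assume that $\|T\|_F=1$ and $T(u)=h:=\sqrt{1-\rho^2}$. If $(1+\varepsilon)\rho\ge1$, every feasible point meets the bound. Otherwise,

$$
h^2\ge2\varepsilon\rho^2,\qquad h^2\ge1-(1+\varepsilon)^{-2}\ge\varepsilon/2, \tag{2.14}
$$

and it suffices to prove that the probability is at least $h^{4m}/5$.

With $w$ as in (2.11) and the notation of Lemma 2.2, let $\mathcal A$ be the event that

$$
\operatorname{Re}L\ge0,\qquad |H|\le\frac{3\rho}{m},\qquad M^2\le\frac{32\rho^2}{m-1}.
$$

Under $\mathbb P_u$, the first condition has probability at least $1/2$ by symmetry. By Lemma 2.2 and Markov's inequality, the other two fail with probabilities at most $1/9$ and $1/8$. Hence $\mathbb P_u(\mathcal A)\ge1/4$.

On $\mathcal A$ we have $4M\le\varepsilon\rho$ in case 1, and $9M^2\le2\varepsilon\rho^2$ in case 2. In both cases, Lemma 2.1 gives $d(x)\le(1+\varepsilon)\rho$.

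It remains to estimate $\mathbb P(\mathcal A)$. Put $b:=\rho/h$. In both cases $m\ge145$ and $m\ge144/\varepsilon$. Thus (2.14) gives $b\le\sqrt m/16$, and hence $3b/m\le1/64$. On $\mathcal A$,

$$
|T(w)|^{2m}\ge h^{2m}(1-3b/m)^{2m}\ge h^{2m}e^{-7b}.
$$

We claim that $7b\le\frac18+m\log(1+b^2)$. If $b\le1$, then $m\log(1+b^2)\ge mb^2\log2\ge100b^2$, while $7b-100b^2\le49/400<1/8$. If $b\ge1$, then $7b\le7\sqrt m/16\le m\log2$. This proves the claim.

Since $1+b^2=h^{-2}$, it follows that $e^{-7b}\ge e^{-1/8}h^{2m}$. By (2.12),

$$
\mathbb P(\mathcal A)\ge\tfrac14e^{-1/8}h^{4m}\ge\tfrac15h^{4m}. \qquad\square
$$

Three comments on the theorem are in order.

a. *Ties are harmless.* The conclusion holds for every choice of maximizers, so the updates need not be continuous or single valued.

b. *Later sweeps keep the guarantee.* After the first sweep the point is feasible, and the error cannot increase. All later iterates and all their accumulation points obey the same bound.

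c. *The start does not use the constraints.* The same samples can be reused for different structures, and (2.13) holds for each structure separately.

We call one run of Algorithm 1 followed by one sweep a *trial*. From now on, $m$ is the least integer permitted by Theorem 2.4. All constants in $O(\cdot)$ are absolute.

**COROLLARY 2.5.** *Let $0<\varepsilon\le1$. The best of $J$ independent trials satisfies $d(x)\le(1+\varepsilon)d_*$ with probability at least $2/3$ for*

$$
J=(2/\varepsilon)^{O(1/\varepsilon^2)}.
$$

*If $\rho^2\le3/4$, then $J=\exp(O(1+\rho^2/\varepsilon^2))$ suffices. In the unconstrained case, $\varepsilon^2$ may be replaced by $\varepsilon$ in both exponents.*

*Proof.* If $p$ is the number in (2.13), then $\lceil2/p\rceil$ trials all fail with probability at most $e^{-2}$. For $\rho^2\le3/4$, use $-\log(1-\rho^2)\le2\rho^2$. □

One might hope to do better with adaptive starts, longer runs, or some other use of the subproblem solvers. By a *black-box method* we mean a randomized algorithm that knows $T$, has unlimited computing power, and learns about $\Omega_\ell$ only by submitting a linear functional $f$ and receiving a maximizer of $|f|$ over $\Omega_\ell$. A trial calls each solver once.

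**THEOREM 2.6.** *There are absolute constants $c,C>0$ with the following property. Let $k\ge2$, $0<\theta\le1/4$, $0<\varepsilon\le1$, and $\theta/\varepsilon^2\ge C$. Suppose that, on every instance of order $k$ with $\theta\le\rho^2\le3\theta$, a black-box method returns a feasible $x$ with $d(x)\le(1+\varepsilon)d_*$ with probability at least $2/3$. Then, in the worst case over these instances, it makes at least $\exp(c\theta/\varepsilon^2)$ calls to the first two solvers.*

*Proof.* We use a reduction from communication complexity, in the manner of [5]. The set disjointness theorem [15, 20] states that two parties holding subsets of a $K$-element set must exchange at least $c_0K$ bits to decide, with error probability at most $1/3$, whether the subsets meet. Here $c_0>0$ is absolute, and shared randomness is allowed.

Put $n:=\lfloor\theta/(225\varepsilon^2)\rfloor$ and $K:=\lfloor e^{n/16}\rfloor$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm n^{-1/2}\}^n$ have an inner product of modulus greater than $1/2$ with probability at most $2e^{-n/8}$. A union bound gives a set $\mathcal P$ of $K$ unit vectors in $\mathbb R^n$ whose pairwise inner products have modulus at most $1/2$.

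Let $\mathbf e_0,\ldots,\mathbf e_n$ be the standard basis of $\mathbb F^{n+1}$, and regard $\mathcal P$ as a subset of $\mathbf e_0^\perp$. With $\alpha:=\sqrt{1-\theta}$ and $\beta:=\sqrt\theta$, define

$$
T:=\alpha\,\mathbf e_0\circ\mathbf e_0+\frac{\beta}{\sqrt n}\sum_{j=1}^n\mathbf e_j\circ\mathbf e_j,\qquad \hat p:=\alpha\mathbf e_0+\beta p\quad(p\in\mathcal P).
$$

For $k>2$, append fixed unit factors and let the corresponding $\Omega_\ell$ consist of those factors. Given nonempty $S_1,S_2\subset\mathcal P$, take $\Omega_i:=\{\hat p:p\in S_i\}$ for $i=1,2$. Then $\|T\|_F=1$ and

$$
T(\hat p,\hat q)=\alpha^3+\beta^3\langle p,q\rangle/\sqrt n .
$$

Suppose that $S_1$ and $S_2$ meet. The largest feasible modulus is $h=\alpha^3+\beta^3/\sqrt n$. Since $\alpha^3\le h\le\alpha$, we have $\theta\le\rho^2\le3\theta$. For $p\ne q$, the modulus is at most $\alpha^3+\beta^3/(2\sqrt n)$. Using $\alpha^3>3/5$ and $\sqrt n\le\beta/(15\varepsilon)$, we obtain

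$$
d(\hat p,\hat q)^2-\rho^2\ge\frac{\alpha^3\beta^3}{\sqrt n}>9\varepsilon\theta\ge\big((1+\varepsilon)^2-1\big)\rho^2 .
$$

A successful run must therefore identify an element of $S_1\cap S_2$.

Assume that the method uses at most $J$ calls on these instances. Two parties holding $S_1$ and $S_2$ first announce whether their sets are empty, and then simulate the method with shared randomness. Each call is answered by the party holding the relevant set, at a cost of $\lceil\log_2K\rceil$ bits. They report an intersection only if the method produces, within $J$ calls, an element that both confirm to be in their sets. This protocol never errs on disjoint sets, and errs with probability at most $1/3$ otherwise. Hence

$$
J\lceil\log_2K\rceil+4\ge c_0K,
$$

which proves the theorem once $C$ is large enough. □

In the range of Theorem 2.6, the logarithm of the number of calls needed per solver is thus of exact order $\rho^2/\varepsilon^2$. Restarted ALS attains this order for every $k$.

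## 3. Applications to some classical methods.

The bounds so far count sweeps. We now account for the arithmetic, and show by an example why the distribution of the start matters.

### 3.1. The power method for best rank-one approximation.

Let $I_{\max}:=\max_\ell I_\ell$, and discard modes of dimension one. We count exact arithmetic operations and scalar uniform or Gaussian random draws at unit cost. A Hermitian eigendecomposition of size $n$ is counted as $O(n^3)$ operations.

For large $k$, a tensor is normally given in compressed form. A *tensor train* of rank at most $r$ has entries $C_1(i_1)\cdots C_k(i_k)$, where the $C_\ell(i_\ell)$ are matrices with at most $r$ rows and columns [19]. Every sum of $r$ rank-one tensors is of this form.

**THEOREM 3.1.** *Let $0<\varepsilon\le1$. In the unconstrained case, the best of $(2/\varepsilon)^{O(1/\varepsilon)}$ trials has error at most $(1+\varepsilon)d_*$ with probability at least $2/3$. The cost of one trial is*

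1. *$O\big(I_{\max}\prod_\ell I_\ell+kI_{\max}(I_{\max}^2+\varepsilon^{-2})\big)$ if $T$ is given by its entries;*
2. *$O\big(kI_{\max}(r^3+I_{\max}^2+\varepsilon^{-2})\big)$ if $T$ is given as a tensor train of rank at most $r$.*

*Proof.* In view of Corollary 2.5, only the cost needs to be checked. Work in an eigenbasis of $G_\ell$, with eigenvalues $\sigma_j$. The multinomial theorem gives

$$
\Big(\sum_j\sigma_j|\xi_j|^2\Big)^m=m!\sum_{a_1+a_2+\cdots=m}\ \prod_j\frac{\sigma_j^{a_j}\mu_{a_j}}{a_j!}\cdot\frac{|\xi_j|^{2a_j}}{\mu_{a_j}} .
$$

The law at Line 3 is therefore a mixture of product laws. Tabulate, up to degree $m$, the coefficients of the partial products of the polynomials $\sum_{a=0}^m\sigma_j^a\mu_aX^a/a!$. From this table, the indices $a_j$ can be drawn one at a time with the correct conditional probabilities. The total cost is $O(I_\ell m^2)$.

Given the $a_j$, the coordinates are independent and have uniform signs or phases. The law of $|\xi_j|^2$ is $\chi^2_{2a_j+1}$ over $\mathbb R$ and $\frac12\chi^2_{2a_j+2}$ over $\mathbb C$. Thus Line 3 costs $O(I_\ell^3+I_\ell m^2)$, where $m=O(1/\varepsilon)$.

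For a full tensor, store the contractions $T(\cdot,\ldots,\cdot,y_{>\ell})$. Their sizes sum to at most $2\prod_\ell I_\ell$. All the $G_\ell$ and all the functionals in (1.2) are obtained from them in $O(I_{\max}\prod_\ell I_\ell)$ operations.

For a tensor train, compute $\Gamma_0=1$ and $\Gamma_\ell=\sum_iC_\ell(i)^*\Gamma_{\ell-1}C_\ell(i)$ in $O(kI_{\max}r^3)$ operations. The contraction of the last modes with $y_{>\ell}$ is a vector of length at most $r$, and so is the contraction of the first modes with $x_{<\ell}$. Updating these vectors, and forming $G_\ell$ and the functional in (1.2) from them and $\Gamma_{\ell-1}$, costs $O(I_\ell r^2+I_\ell^2r)$ per mode. □

The usual Gaussian start does not have the property in Theorem 2.4. Fix $n\ge1$ and $0<\rho\le1/4$, and consider

$$
T=\sum_{j=0}^n\lambda_j\,\mathbf e_j\circ\cdots\circ\mathbf e_j,\qquad \lambda_0=\sqrt{1-\rho^2},\qquad \lambda_1=\cdots=\lambda_n=\rho/\sqrt n .
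$$

For $k\ge2$ its best rank-one error is $\rho$. From independent Gaussian vectors, the first update has coordinates of modulus proportional to $\lambda_j\prod_{\ell\ge2}|y_{\ell,j}|$. The logarithms of these $n+1$ products are independent and, apart from the fixed terms $\log\lambda_j$, identically distributed with fluctuations of order $\sqrt k$. By the central limit theorem, the probability that $|x_{1,0}|\ge1/4$ tends to $1/(n+1)$ as $k\to\infty$. Outside this event,

$$
|T(x)|\le|x_{1,0}|+\rho/\sqrt n\le1/2,
$$

so the sweep ends with error at least $\sqrt3/2$. Its success probability can thus be arbitrarily small, even for nearly rank-one tensors.

### 3.2. The greedy method for decomposing a tensor.

It is shown in [9] that, for fixed order, one can compute a few rank-one terms whose removal leaves a residual with small spectral norm. The same deflation argument now works for every order and every structure.

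**COROLLARY 3.2.** *Let $0<\eta\le1$. A number of trials depending only on $\eta$ suffices to find, with probability at least $2/3$, at most $2/\eta^2$ terms of the form allowed in (1.1) whose removal from $T$ leaves a residual $W$ with $|W(x)|\le\eta\|T\|_F$ for all feasible $x$.*

*Proof.* Assume $\|T\|_F=1$, begin with $W=T$, and put $\varepsilon=\eta^2/6$. Stop if $W=0$. Otherwise, apply enough trials to $W$ to make the failure probability at most $\eta^2/9$. On success, the best outcome satisfies

$$
|W(x)|^2\ge\max_{u\text{ feasible}}|W(u)|^2-\eta^2/2 .
$$

If $|W(x)|^2\le\eta^2/2$, stop, since the desired bound then holds. If not, subtract from $W$ its projection onto $x_1\circ\cdots\circ x_k$ and repeat. Each subtraction lowers $\|W\|_F^2$ by more than $\eta^2/2$. There are at most $2/\eta^2$ subtractions and $3/\eta^2$ rounds, so a union bound completes the proof. □

## 4. Applications to structured Kronecker problems.

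Let $A$ be a nonzero matrix of size $p_1\cdots p_k\times q_1\cdots q_k$. A rearrangement of entries, as in [23], is an isometry that carries $B_1\otimes\cdots\otimes B_k$, with $B_\ell\in\mathbb F^{p_\ell\times q_\ell}$, to $\operatorname{vec}(B_1)\circ\cdots\circ\operatorname{vec}(B_k)$. Let $T$ be the image of $A$.

### 4.1. Factors with a fitted amplitude.

The theory applies to any structure whose subproblem can be solved. The following cases need only standard computations, and they may be mixed freely.

**THEOREM 4.1.** *Let $\mathbb F=\mathbb R$ and $0<\varepsilon\le1$. Suppose that each $B_\ell$ is required to belong to one of the following classes, with dimensions appropriate to that class:*

1. *a nonzero linear subspace, such as the triangular, banded, symmetric, or Toeplitz matrices;*
2. *the nonnegative, positive semidefinite, or column stochastic matrices;*
3. *the permutation matrices;*
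4. *the matrices with orthonormal columns.*

*Then $(2/\varepsilon)^{O(1/\varepsilon^2)}$ trials find, with probability at least $2/3$, a scalar $\lambda$ and feasible factors for which $\|A-\lambda B_1\otimes\cdots\otimes B_k\|_F$ is within a factor $1+\varepsilon$ of its minimum. Each update requires at most two projections onto a closed convex cone, two linear assignment problems, or one polar decomposition.*

*Proof.* Let $\Omega_\ell$ consist of the normalized nonzero members of the class. By Corollary 2.5, it remains to maximize $|\langle Z,B\rangle|$ over $\Omega_\ell$ for a given $Z$.

In the first two cases, $\Omega_\ell$ is the set of unit elements of a closed convex cone. For stochastic factors, this is the cone of nonnegative matrices with equal column sums. The projection $Z_+$ of $Z$ onto the cone satisfies $\langle Z,Z_+\rangle=\|Z_+\|_F^2$, and $\langle Z,B\rangle\le\langle Z_+,B\rangle$ for all $B$ in the cone. Hence the longer of the projections of $Z$ and $-Z$, once normalized, is a maximizer. If both vanish, every feasible point is a maximizer.

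In the last two cases, all members of the class have the same norm. For permutations, solve the assignment problems for $Z$ and $-Z$. For orthonormal columns, take any polar factor of $Z$. □

### 4.2. Orthogonal factors.

For orthogonal factors we can dispense with $\lambda$. Let $p_\ell\ge q_\ell$, allow either field, and put

$$
\Delta:=\min\big\{\|A-Q_1\otimes\cdots\otimes Q_k\|_F:\ Q_\ell^*Q_\ell=I\big\}. \tag{4.1}
$$

For $k=2$ and $\mathbb F=\mathbb R$, this is the orthogonal Kronecker problem of [11]. The loop in Algorithm 2 is then one sweep of the polar method proposed there.

---

**Algorithm 2** (One polar sweep from a tempered start.)

**Require:** A nonzero matrix $A$ and a parameter $0<\delta\le1$.
**Ensure:** Matrices $Q_1,\ldots,Q_k$ with orthonormal columns.

1. Draw $y$ by Algorithm 1 with $m=1+\lceil512/\delta^2\rceil$.
2. **for** $\ell=1,\ldots,k$ **do**
3. &emsp;Define $Z_\ell$ by $\langle Z_\ell,B\rangle=T(\operatorname{vec}Q_1,\ldots,\operatorname{vec}Q_{\ell-1},\operatorname{vec}B,y_{>\ell})$.
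4. &emsp;Let $Q_\ell$ be any polar factor of $Z_\ell$ with orthonormal columns.
5. **end for**

---

**THEOREM 4.2.** *Let $0<\varepsilon\le1/2$ and $\delta=\varepsilon^2/3$. For every nonzero $A$ and every $k$, the best of $(2/\varepsilon)^{O(1/\varepsilon^4)}$ independent runs of Algorithm 2 satisfies*

$$
\|A-Q_1\otimes\cdots\otimes Q_k\|_F\le(1+\varepsilon)\Delta
$$

*with probability at least $2/3$. If $\Delta\le\|A\|_F/2$, the same conclusion holds with $\delta=\varepsilon/6$ and*

$$
\exp\left(O\Big(1+\frac{\Delta^2}{\varepsilon^2\|A\|_F^2}\Big)\right)
$$

*runs.*

*Proof.* Put $a:=\|A\|_F$ and $b:=\sqrt{q_1\cdots q_k}$. Let $h$ be the maximum of $|\langle A,Q_1\otimes\cdots\otimes Q_k\rangle|/(ab)$ over feasible factors. A scalar of modulus one can be absorbed into $Q_1$, so

$$
\Delta^2=a^2+b^2-2abh\ge2ab(1-h). \tag{4.2}
$$

Up to normalization, Algorithm 2 is a trial for (1.1) with $\rho^2=1-h^2$. Its last step makes $\langle A,Q_1\otimes\cdots\otimes Q_k\rangle$ real and nonnegative. Write this number as $abh'$. A successful trial satisfies $1-h'^2\le(1+\delta)^2(1-h^2)$, and hence

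$$
h(h-h')\le h^2-h'^2\le3\delta(1-h^2)\le6\delta(1-h). \tag{4.3}
$$

We claim that $h-h'\le2\varepsilon(1-h)$. First let $\delta=\varepsilon^2/3$. The claim follows from (4.3) if $h\ge\varepsilon$, and from $h-h'\le h<\varepsilon\le2\varepsilon(1-h)$ otherwise. Next let $\Delta\le a/2$ and $\delta=\varepsilon/6$. Then $\rho\le\Delta/a\le1/2$, so $h\ge1/2$, and the claim again follows from (4.3).

By (4.2), the squared error of the output is

$$
\Delta^2+2ab(h-h')\le(1+2\varepsilon)\Delta^2\le(1+\varepsilon)^2\Delta^2.
$$

The numbers of runs follow from Corollary 2.5 with $\delta$ in place of $\varepsilon$. □

No rank condition on the $Z_\ell$ is needed. For $k=2$, maximizing the correlation $h$ is the noncommutative Grothendieck problem [18], which is NP-hard to approximate beyond a constant factor [6]. This is consistent with Theorem 4.2, whose ratio concerns the error (4.1).

## 5. Conclusion.

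For rank-one approximation with a fitted amplitude and exactly solved subproblems, ALS reaches any prescribed factor $1+\varepsilon$ of the global optimum with a number of random restarts that depends only on $\varepsilon$. One sweep per restart is enough, whatever the order, the dimensions, and the closed constraint sets. For $\rho^2\le3/4$ and large $\rho/\varepsilon$, no black-box method improves the exponent by more than a constant factor. In the worst case over all $\rho$, the upper and lower exponents differ by a factor $O(\log(2/\varepsilon))$.

The numerical constants are large and have not been optimized. The lower bound concerns unknown constraint sets, so it does not exclude faster methods for a particular structure. Best approximation by a prescribed number of terms greater than one, and stochastic factors with the amplitude fixed at one, are not covered by these results.
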